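\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\Fn}{\hat F_n}

\title{A short proof of the limit theorem for the least squares estimator under interval censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For interval censored data with two observation times per subject, Groeneboom \cite{G25} studied a nonparametric least squares estimator of the distribution function and stated that it converges at rate $n^{1/3}$ to a multiple of Chernoff's distribution. His argument leaves open the negligibility of two off-diagonal terms, for which he proposes to use smooth functional theory.

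We give a short and complete proof under the same conditions, and correct a power of the density in the scale constant. The off-diagonal part of the score is an average of the estimation error, and it has only half the weight of the diagonal part. Two deterministic inequalities based on this fact show that the average is $O_p(n^{-1/2})$. The rest is the usual argmin argument.
\end{abstract}

\noindent{\small\emph{AMS subject classifications:} Primary 62G05, 62N01; secondary 62G20.\\
\emph{Keywords and phrases:} interval censoring, isotonic least squares, Chernoff's distribution, off-diagonal terms, contraction.}

\section{Introduction}

Let $X_1,\dots,X_n$ be an unobserved sample from a distribution function $F_0$. In the current status model each subject is inspected once, at a time $T_i$ independent of $X_i$, and we learn whether $X_i\le T_i$. The nonparametric maximum likelihood estimator (MLE) of $F_0$ is then also the isotonic least squares estimator. It is the slope of the greatest convex minorant of an explicit diagram, and its limit distribution can be derived from this description; see \cite{GW92} and \cite{GJ14}.

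In interval censoring, case 2, there are two inspection times $U_i<V_i$. The data consist of these times and the indicators
\[
\Delta_{i0}=1_{\{X_i\le U_i\}},\qquad \Delta_{i1}=1_{\{U_i<X_i\le V_i\}},\qquad \Delta_{i2}=1_{\{X_i>V_i\}}.
\]
Maximum likelihood and least squares now give different estimators. The least squares estimator $\Fn$ of \cite{G25} is a distribution function minimizing
\begin{equation}\label{crit}
\sum_{i=1}^n\Bigl[\{F(U_i)-\Delta_{i0}\}^2+\{F(V_i)-F(U_i)-\Delta_{i1}\}^2+\{1-F(V_i)-\Delta_{i2}\}^2\Bigr].
\end{equation}
Theorem 1 of \cite{G25} states its pointwise limit distribution in the non-separated case, where $V_i-U_i$ can be arbitrarily small.

The middle square in \eqref{crit} couples the value of $\Fn$ at one point to its values everywhere else. This produces the ``off-diagonal terms'' (5.9) and (5.10) of \cite{G25}. As is pointed out there, the proof is incomplete until they are shown to be $o_p(n^{-2/3})$. The suggested route is through the adjoint integral equations of smooth functional theory \cite{GG99}. That route was followed for the MLE in the separated case in \cite{G96} and for an incubation time model in \cite{G24}, and both proofs are long. We do not know of an earlier complete proof for the minimizer of \eqref{crit}.

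Our proof uses the fact that, in terms of the error $e_n=\Fn-F_0$, the systematic part of the score is $-(2e_n-Ke_n)$, where $K$ is a conditional expectation operator. The off-diagonal part is $Ke_n$. Since $K$ does not increase the supremum norm $\|\cdot\|$, it can be absorbed by the factor $2$. We do this twice and obtain
\[
\|e_n\|^2\le CD_n\qquad\text{and}\qquad \|Ke_n\|\le CD_n,
\]
where $D_n=O_p(n^{-1/2})$ is a statistic of Kolmogorov--Smirnov type (Lemmas \ref{lem:sup} and \ref{lem:off}). No integral equation has to be solved. We also need no Lagrange multipliers, no separate consistency proof and no preliminary cube root rate in $L_2$.

Several ingredients come from earlier work. The score process, the variance calculation and the identification of the off-diagonal terms as the obstacle are from \cite{G25}, although no result of that paper is assumed. The switch to an argmin is Groeneboom's standard device (see \cite{GJ14}), and we localize the argmin as in Kim and Pollard \cite{KP90}. Summing the score over the level sets of the estimator, at the cost of a quadratic remainder, is an idea from smooth functional theory \cite{GW92,GG99}. Closest in method is the work of Mammen and Yu \cite{MY07} on additive isotonic regression. There too the coupling is a conditional expectation operator acting on the error. They remove it by means of an $L_2$ rate, a uniform comparison with oracle estimators and an operator inversion.

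\section{The least squares estimator}

The triples $(X_i,U_i,V_i)$ are independent copies of $(X,U,V)$. We work throughout under the conditions of Theorem 1 of \cite{G25}:
\begin{enumerate}
\item[(C1)] $X$ takes its values in $[0,M]$ and has a continuous, strictly positive density $f_0$ on this interval.
\item[(C2)] $(U,V)$ is independent of $X$ and has a density $h$ on $\{(u,v):0\le u<v\le M\}$ which is continuous, is bounded away from zero and has bounded partial derivatives.
\end{enumerate}
Almost surely the $2n$ observation times are distinct points of $(0,M)$, and we assume this from now on. Criterion \eqref{crit} involves only the values of $F$ at these points, which range over the compact set $0\le y_1\le\dots\le y_{2n}\le1$. We let $\Fn$ be any measurable choice of minimizer, with no convention for its values between observation times. We write $\|\cdot\|$ for the supremum norm on $[0,M]$, and $C$ for a nonrandom constant that does not depend on $n$ and may change from line to line.

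It is convenient to treat the two observation times symmetrically. With $h_1$ and $h_2$ the marginals of $h$, put
\[
k(u,v)=h(u\wedge v,u\vee v),\qquad g(u)=\int_0^Mk(u,v)\,dv=h_1(u)+h_2(u).
\]
By (C2), $h$ is Lipschitz and so extends to the diagonal. Hence $k$ and $g$ are Lipschitz and bounded away from zero, and there are constants $\gamma,\Gamma>0$ with $\gamma f_0\le g\le\Gamma f_0$. The averaging operator
\[
Kw(u)=\frac1{g(u)}\int_0^Mk(u,v)\,w(v)\,dv
\]
satisfies $\|Kw\|\le\|w\|$.

Let $\mu_n$ give mass $1/n$ to each of the $2n$ points $(X_i,U_i,V_i)$ and $(X_i,V_i,U_i)$. Its expectation $\mu$ has density $f_0(x)k(u,v)$. Let $\cF$ be the class of nondecreasing functions from $[0,M]$ to $[0,1]$, constants included. For $F,G\in\cF$ and an interval $I\subset[0,M]$ define
\[
\psi_{F,G}(x,u,v)=2\bigl\{1_{\{x\le u\}}-G(u)\bigr\}-\bigl\{1_{\{x\le v\}}-F(v)\bigr\},\qquad
S_n(I;F,G)=\int 1_I(u)\,\psi_{F,G}\,d\mu_n .
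\]
Then $|\psi_{F,G}|\le3$, and $S_n([0,t];F,F)$ is the score process $W_{n,F}(t)$ of \cite{G25}. Splitting off the integral with respect to $\mu$ gives
\begin{equation}\label{split}
S_n(I;F,G)=\int_I\bigl\{2(F_0-G)+K(F-F_0)\bigr\}\,g\,du+R_n(I;F,G),
\end{equation}
where $R_n(I;F,G)=\int1_I(u)\,\psi_{F,G}\,d(\mu_n-\mu)$. For an interval $J\subset[0,M]$ let
\[
D_n(J)=\sup\bigl\{|R_n(I;F,G)|:\ I\subset J\text{ an interval},\ F,G\in\cF\bigr\},\qquad D_n=D_n([0,M]).
\]
A routine entropy bound, Lemma \ref{lem:max} in the Appendix, gives $D_n=O_p(n^{-1/2})$.

The next lemma contains all that we use about the minimizer. An \emph{initial interval} is a set $[0,t)$ or $[0,t]$ with $t\in[0,M]$.

\begin{lemma}\label{lem:char}
Let $0<c<1$ and $A_c=\{t\in[0,M]:\Fn(t)\le c\}$. Then
\begin{enumerate}
\item[(i)] $S_n(\{\Fn=c\};\Fn,\Fn)=0$;
\item[(ii)] $A_c$ minimizes $A\mapsto S_n(A;\Fn,c)$ over all initial intervals $A$.
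\end{enumerate}
\end{lemma}

\begin{proof}
With $r_i(t)=1_{\{X_i\le t\}}-F(t)$, the $i$th term of \eqref{crit} equals $2r_i(U_i)^2+2r_i(V_i)^2-2r_i(U_i)r_i(V_i)$. So the derivative of \eqref{crit} at $\Fn$ in the direction $1_B$ is $-2nS_n(B;\Fn,\Fn)$. The values of $\Fn$ at the observation times in $B=\{\Fn=c\}$ can be shifted slightly up or down without violating the constraints. This proves (i).

If $A\supset A_c$, the values at the observation times in $B=A\setminus A_c$ can be shifted slightly down. Since $\Fn>c$ on $B$, we get $S_n(B;\Fn,c)\ge S_n(B;\Fn,\Fn)\ge0$. If $A\subset A_c$, the values in $B=A_c\setminus A$ can be shifted slightly up. Since $\Fn\le c$ on $B$, we get $S_n(B;\Fn,c)\le S_n(B;\Fn,\Fn)\le0$. This proves (ii).
\end{proof}

For $t_0\in(0,M)$ define positive constants $a_{t_0}$ and $b_{t_0}$ by
\begin{equation}\label{ab}
a_{t_0}^2=\int_0^M\operatorname{var}\bigl(2\cdot1_{\{X\le t_0\}}-1_{\{X\le v\}}\bigr)\,k(t_0,v)\,dv,\qquad b_{t_0}=g(t_0).
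\end{equation}
If $p=F_0(t_0)$ and $d=|F_0(v)-p|$, the variance in the integrand is $p(1-p)+d(1-d)+2pd$ for $v>t_0$, and $p(1-p)+d(1-d)+2(1-p)d$ for $v<t_0$. So these are the constants (2.4) and (2.5) of \cite{G25}.

\begin{theorem}\label{thm}
Assume {\rm(C1)} and {\rm(C2)}, fix $t_0\in(0,M)$, and let
\begin{equation}\label{sigma}
\sigma_{t_0}=\bigl\{a_{t_0}^2\,f_0(t_0)/b_{t_0}^2\bigr\}^{1/3}.
\end{equation}
If $\Fn$ minimizes \eqref{crit} over all distribution functions, then
\[
n^{1/3}\bigl\{\Fn(t_0)-F_0(t_0)\bigr\}/\sigma_{t_0}\ \stackrel{\mathcal D}{\longrightarrow}\ Z=\operatorname*{argmin}_{s\in\R}\{W(s)+s^2\},
\]
with $W$ a standard two-sided Brownian motion.
\end{theorem}

\begin{remark}
Formula (2.6) of \cite{G25} has $(a_{t_0}f_0(t_0)/b_{t_0})^{2/3}$ in place of \eqref{sigma}. There $f_0(t_0)$ should be replaced by its square root, as a change of time unit shows. Multiplying all times by $\lambda$ leaves $\Fn(t_0)-F_0(t_0)$ unchanged and divides each of $a_{t_0}^2$, $b_{t_0}$ and $f_0(t_0)$ by $\lambda$. So \eqref{sigma} is invariant, whereas the printed constant is multiplied by $\lambda^{-1/3}$. The Brownian scaling at the end of Section 5.2 of \cite{G25}, when carried out, also gives \eqref{sigma}.
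\end{remark}

The proof of Theorem \ref{thm} is completed in the Appendix. Its first step is uniform consistency, with a crude rate. Recall that $e_n=\Fn-F_0$.

\begin{lemma}\label{lem:sup}
We have $\|e_n\|^2\le4D_n/\gamma$.
\end{lemma}

\begin{proof}
Let $\rho=\|e_n\|$, so that $|Ke_n|\le\rho$. Suppose that $e_n(t)>\rho/2$. Choose $c$ with $F_0(t)+\rho/2<c<\Fn(t)$ and put $y=c-\rho/2$. The interval $B=\{F_0\le y\}\setminus A_c$ contains $[t,F_0^{-1}(y)]$. By Lemma \ref{lem:char}(ii) with $A=A_c\cup B$, by \eqref{split}, and since $g\ge\gamma f_0$,
\[
0\le S_n(B;\Fn,c)\le-2\int_B(y-F_0)\,g\,du+D_n\le-\gamma\{y-F_0(t)\}^2+D_n .
\]
Letting $c\uparrow\Fn(t)$ gives $e_n(t)\le\rho/2+(D_n/\gamma)^{1/2}$.

If $e_n(t)<-\rho/2$, choose $c$ with $\Fn(t)<c<F_0(t)-\rho/2$ and put $y=c+\rho/2$. Now $B=A_c\setminus\{F_0<y\}$ contains $[F_0^{-1}(y),t]$, and the choice $A=A_c\setminus B$ gives
\[
0\ge S_n(B;\Fn,c)\ge2\int_B(F_0-y)\,g\,du-D_n\ge\gamma\{F_0(t)-y\}^2-D_n .
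\]
Letting $c\downarrow\Fn(t)$ gives the same bound for $-e_n(t)$. Hence $\rho\le\rho/2+(D_n/\gamma)^{1/2}$.
\end{proof}

\section{The off-diagonal terms}

By \eqref{split}, the off-diagonal contribution to the drift of the score on an interval $I$ is $\int_I(Ke_n)\,g\,du$. For $I$ of length of order $n^{-1/3}$ it has to be $o_p(n^{-2/3})$, so it is enough to have $\|Ke_n\|=o_p(n^{-1/3})$. The following lemma gives the order $n^{-1/2}$. The crude rate of Lemma \ref{lem:sup} suffices because it enters squared.

\begin{lemma}\label{lem:off}
We have $\|Ke_n\|\le CD_n$.
\end{lemma}

\begin{proof}
Put $\rho=\|e_n\|$ and
\[
q=2e_n-Ke_n,\qquad Q(t)=\int_0^tq\,g\,du .
\]
Fix $t\in[0,M]$. The interval $B=\{0<\Fn<\Fn(t)\}\subset[0,t]$ is a (possibly empty) union of level sets of $\Fn$ with levels in $(0,1)$. So $S_n(B;\Fn,\Fn)=0$ by Lemma \ref{lem:char}(i), and \eqref{split} gives $|\int_Bq\,g\,du|\le D_n$.

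The rest of $[0,t]$ is covered by the two level sets $\{\Fn=0\}$ and $\{\Fn=\Fn(t)\}$. On a level set of $\Fn$ the function $F_0$ varies by at most $2\rho$, so the integral of $g\le\Gamma f_0$ over it is at most $2\Gamma\rho$. Since $|q|\le3\rho$, Lemma \ref{lem:sup} yields
\begin{equation}\label{Q}
\|Q\|\le D_n+12\,\Gamma\rho^2\le CD_n .
\end{equation}

The function $\ell(u,v)=k(u,v)/\{g(u)g(v)\}$ is bounded and Lipschitz, and integration by parts gives
\[
Kq(u)=\int_0^M\ell(u,v)\,dQ(v)=\ell(u,M)\,Q(M)-\int_0^MQ(v)\,\partial_v\ell(u,v)\,dv .
\]
Thus $\|Kq\|\le CD_n$. Finally, $2Ke_n=Kq+K(Ke_n)$ implies $2\|Ke_n\|\le\|Kq\|+\|Ke_n\|$, that is, $\|Ke_n\|\le\|Kq\|$.
\end{proof}

\begin{remark}
Since $2e_n=q+Ke_n$, Lemma \ref{lem:off} and \eqref{Q} show that $|\int_Ie_n\,g\,du|\le CD_n$ for all intervals $I$. By integration by parts, $\int_Ie_n\,w\,du=O_p(n^{-1/2})$, uniformly in $I$ and over any uniformly bounded and uniformly Lipschitz family of weights $w$. Taking $w=k(u,\cdot)$, we see that each of the two off-diagonal integrals with respect to the law of $(U,V)$ is $O_p(n^{-5/6})$. This is the order anticipated in Sections 3 and 5.3 of \cite{G25}.
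\end{remark}

\section{Conclusion}

The limit theorem stated in \cite{G25} holds under its original conditions, with the scale constant \eqref{sigma}. Lemmas \ref{lem:sup} and \ref{lem:off} take the place of smooth functional theory, and what remains, in the Appendix, is a standard cube root argument. Both lemmas rely on the diagonal weight exceeding the norm of the off-diagonal operator by a fixed margin. For the MLE in the non-separated case the weights $1/\{F(v)-F(u)\}$ are unbounded near the diagonal and this margin is lost, so we make no claim about that estimator.

\section{Appendix}

\subsection{The empirical process and its local limit}

Let $P$ be the law of $(X,U,V)$ and $\G_n$ the empirical process of the $(X_i,U_i,V_i)$. Probabilities and expectations are outer ones where necessary. For a class $\cG$ of measurable functions with envelope $\Phi$, consider the bracketing condition
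\begin{equation}\label{ent}
\log N_{[\,]}\bigl(\epsilon\|\Phi\|_{P,2},\cG,L_2(P)\bigr)\le C_0/\epsilon,\qquad0<\epsilon\le1 .
\end{equation}
We use the following special cases of results in van der Vaart and Wellner \cite{VW96}.
\begin{enumerate}
\item[(E1)] (Theorem 2.7.5.) There is a universal constant $C$ such that $\log N_{[\,]}(\epsilon,\cF,L_2(\nu))\le C/\epsilon$ for every probability measure $\nu$ on $[0,M]$.
\item[(E2)] (Theorem 2.14.2.) Under \eqref{ent}, $E\sup_{m\in\cG}|\G_nm|\le C\|\Phi\|_{P,2}$, where $C$ depends only on $C_0$.
\item[(E3)] (Theorem 2.11.23, with Example 1.5.10.) Let $(\Theta,d)$ be a totally bounded semimetric space. Let the classes $\{m_{n,\theta}:\theta\in\Theta\}$ satisfy \eqref{ent} with a common $C_0$ and with envelopes such that $P\Phi_n^2=O(1)$ and $\sup\Phi_n=o(\sqrt n)$. Suppose that $P(m_{n,\theta}-m_{n,\theta'})^2\le Cd(\theta,\theta')$ and that the covariance functions converge pointwise. Then $\theta\mapsto\G_nm_{n,\theta}$ is asymptotically uniformly $d$-equicontinuous in probability, and converges in distribution in $\ell^\infty(\Theta)$ to a centered Gaussian process with the limiting covariance.
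\end{enumerate}
For a function $\phi$ write $\bar\phi(x,u,v)=\phi(x,u,v)+\phi(x,v,u)$. Then
\begin{equation}\label{sym}
\sqrt n\int\phi\,d(\mu_n-\mu)=\G_n\bar\phi,\qquad P\bar\phi^{\,2}\le2\int\phi^2\,d\mu .
\end{equation}
For an interval $J\subset[0,M]$ of length $|J|>0$, let $\cG_J$ consist of the functions $\bar\phi$ with $\phi=\pm1_I(u)\psi_{F,G}$, where $I\subset J$ is an interval and $F,G\in\cF$. It has the envelope $\Phi_J=3\{1_J(u)+1_J(v)\}$, and
\begin{equation}\label{env}
9\,\mu(u\in J)\le P\Phi_J^2\le18\,\mu(u\in J)\le C|J| .
\end{equation}

\begin{lemma}\label{lem:max}
The class $\cG_J$ satisfies \eqref{ent}, and $ED_n(J)\le C(|J|/n)^{1/2}$. The constants do not depend on $J$.
\end{lemma}

\begin{proof}
The indicator $1_I$ is the difference of two members of $\cF$. So at each $(x,u,v)$ the value of $1_I(u)\psi_{F,G}$ is a Lipschitz function, with an absolute constant, of the values of four members of $\cF$ at $u$ or $v$. Let $\nu$ be the restriction of $\mu$ to $\{u\in J\}$, normalized to mass one. Applying (E1) to the marginals of $\nu$, we cover the functions $\pm1_I(u)\psi_{F,G}$ by $\exp(C/\epsilon)$ brackets of $L_2(\nu)$-size at most $\epsilon$, which we may take to vanish for $u\notin J$. By \eqref{sym} and \eqref{env}, the map $\phi\mapsto\bar\phi$ turns them into brackets of $L_2(P)$-size at most $\epsilon\|\Phi_J\|_{P,2}$. This is \eqref{ent}, and (E2) gives the bound on $ED_n(J)$.
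\end{proof}

Lemmas \ref{lem:sup}--\ref{lem:max} together show that
\begin{equation}\label{rates}
\|e_n\|=O_p(n^{-1/4}),\qquad\|Ke_n\|=O_p(n^{-1/2}).
\end{equation}

Now fix $z\in\R$. Put $p=F_0(t_0)$ and $c_n=p+n^{-1/3}z$, and take $n$ so large that $0<c_n<1$. For $s$ such that $t_n(s)=t_0+n^{-1/3}s$ lies in $[0,M]$, and for $F\in\cF$, define
\[
Y_n(s,F)=n^{2/3}\bigl\{R_n([0,t_n(s)];F,c_n)-R_n([0,t_0];F,c_n)\bigr\}.
\]
We also write $J_n(L)=[t_n(-L),t_n(L)]\cap[0,M]$.

\begin{lemma}\label{lem:clt}
For every $L>0$, the process $s\mapsto Y_n(s,\Fn)$ converges in distribution in $\ell^\infty[-L,L]$ to $a_{t_0}W$.
\end{lemma}

\begin{proof}
Give $\Theta=[-L,L]\times\cF$ the semimetric $d(\theta,\theta')=|s-s'|+\int_0^M|F-F'|\,dv$, where $\theta=(s,F)$ and $\theta'=(s',F')$. It is totally bounded by (E1). We have $Y_n(s,F)=\G_n\bar\phi_{n,\theta}$ with
\[
\phi_{n,\theta}=n^{1/6}\bigl(1_{\{u\le t_n(s)\}}-1_{\{u\le t_0\}}\bigr)\,\psi_{F,c_n}.
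\]
The functions $\bar\phi_{n,\theta}$ belong to $n^{1/6}\cG_{J_n(L)}$, so the entropy and envelope conditions of (E3) follow from Lemma \ref{lem:max} and \eqref{env}. Since $k$ is bounded, \eqref{sym} gives $P(\bar\phi_{n,\theta}-\bar\phi_{n,\theta'})^2\le Cd(\theta,\theta')$.

Next, $P\bar\phi_{n,\theta}=O(n^{-1/6})$, and the probability that both $U$ and $V$ lie in $J_n(L)$ is $O(n^{-2/3})$. So the covariance of $\bar\phi_{n,\theta}$ and $\bar\phi_{n,\theta'}$ is $\int\phi_{n,\theta}\,\phi_{n,\theta'}\,d\mu+O(n^{-1/3})$. By the continuity of $F_0$ and $k$, this tends to
\[
1_{\{ss'>0\}}\,(|s|\wedge|s'|)\int_0^ME\bigl[\psi_{F,p}(X,t_0,v)\,\psi_{F',p}(X,t_0,v)\bigr]\,k(t_0,v)\,dv .
\]
For $F=F'=F_0$ the integral is $a_{t_0}^2$, by \eqref{ab}. Hence (E3) shows that $Y_n(\cdot,F_0)$ converges to $a_{t_0}W$. As $\|e_n\|\to0$ in probability, the equicontinuity in (E3) gives $\sup_{|s|\le L}|Y_n(s,\Fn)-Y_n(s,F_0)|\to0$ in probability.
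\end{proof}

\subsection{Proof of Theorem \ref{thm}}

Let $\tau_n$ be the right endpoint of $A_{c_n}$, with $\tau_n=0$ if this set is empty, and let $\hat s_n=n^{1/3}(\tau_n-t_0)$. The monotonicity of $\Fn$ gives the switch relation
\begin{equation}\label{switch}
\{\hat s_n>0\}\subset\{n^{1/3}e_n(t_0)\le z\}\subset\{\hat s_n\ge0\}.
\end{equation}
For $t_n(s)\in[0,M]$ define
\[
\Lambda_n(s)=n^{2/3}\bigl\{S_n([0,t_n(s)];\Fn,c_n)-S_n([0,t_0];\Fn,c_n)\bigr\},
\]
and extend $\Lambda_n$ to $\R$ by its values at the two endpoints. The sets $[0,\tau_n]$ and $A_{c_n}$ differ in at most one point, which contributes at most $3/n$ in absolute value to $S_n$. So Lemma \ref{lem:char}(ii) gives
\begin{equation}\label{near}
\Lambda_n(\hat s_n)\le\inf_s\Lambda_n(s)+3n^{-1/3}.
\end{equation}

By \eqref{split}, $\Lambda_n(s)=Y_n(s,\Fn)+\beta_n(s)$ for $t_n(s)\in[0,M]$, where
\[
\beta_n(s)=\int_0^s\Bigl[2n^{1/3}\bigl\{F_0(t_n(r))-F_0(t_0)\bigr\}-2z+n^{1/3}Ke_n(t_n(r))\Bigr]\,g(t_n(r))\,dr .
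\]
The last term in the brackets tends to zero in probability, uniformly in $r$, by \eqref{rates}. With Lemma \ref{lem:clt} it follows that $\Lambda_n$ converges in distribution, in each $\ell^\infty[-L,L]$, to
\[
\Lambda(s)=a_{t_0}W(s)+b_{t_0}f_0(t_0)\,s^2-2b_{t_0}zs .
\]

We next show that $\hat s_n=O_p(1)$. The event $\Omega_n=\{n^{1/3}\|Ke_n\|\le1\}$ has probability tending to one. On $\Omega_n$ we have $\beta_n(s)\ge2\alpha s^2-C|s|$ whenever $t_n(s)\in[0,M]$, where $2\alpha=\min f_0\cdot\min g>0$. Take $j_0$ so large that this lower bound is at least $\alpha s^2+3$ for $|s|\ge2^{j_0}$. Since $\Lambda_n(0)=0$, \eqref{near} gives $\Lambda_n(\hat s_n)\le3$. So if $\Omega_n$ occurs and $2^j\le|\hat s_n|<2^{j+1}$ with $j\ge j_0$, then
\[
\alpha4^j\le|Y_n(\hat s_n,\Fn)|\le n^{2/3}D_n\bigl(J_n(2^{j+1})\bigr).
\]
By Lemma \ref{lem:max} the right side has expectation at most $C2^{j/2}$. Markov's inequality yields
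\[
\Pr\bigl(\Omega_n\cap\{|\hat s_n|\ge2^{j_0}\}\bigr)\le C\sum_{j\ge j_0}2^{-3j/2},
\]
which tends to zero as $j_0\to\infty$.

The minimizer $Z$ of $W(s)+s^2$ is almost surely unique \cite[Lemma 2.6]{KP90} and has a symmetric density \cite{G89}. Completing the square in $\Lambda$, and using the stationary increments and the scaling property of $W$, we see that $\Lambda$ has an almost surely unique minimizer, distributed as
\[
\frac z{f_0(t_0)}+\Bigl(\frac{a_{t_0}}{b_{t_0}f_0(t_0)}\Bigr)^{2/3}Z=\frac{z+\sigma_{t_0}Z}{f_0(t_0)} .
\]
The argmin theorem \cite[Theorem 3.2.2]{VW96} says the following. If processes converge in distribution, uniformly on compact sets, to a continuous process with an almost surely unique minimizer, then any tight sequence of points that minimize them up to $o_p(1)$ converges in distribution to that minimizer. By \eqref{near}, therefore, $\hat s_n$ converges in distribution to $(z+\sigma_{t_0}Z)/f_0(t_0)$. As $Z$ has a symmetric density, \eqref{switch} gives
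\[
\Pr\bigl\{n^{1/3}e_n(t_0)\le z\bigr\}\longrightarrow\Pr\{z+\sigma_{t_0}Z\ge0\}=\Pr\{\sigma_{t_0}Z\le z\}
\]
for every $z\in\R$. \qed

\begin{thebibliography}{10}

\bibitem{GG99} Geskus, R. and Groeneboom, P. (1999). Asymptotically optimal estimation of smooth functionals for interval censoring, case 2. \emph{Ann. Statist.} \textbf{27} 627--674.

\bibitem{G89} Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. \emph{Probab. Theory Related Fields} \textbf{81} 79--109.

\bibitem{G96} Groeneboom, P. (1996). Lectures on inverse problems. In \emph{Lectures on Probability Theory and Statistics (Saint-Flour, 1994)}. Lecture Notes in Math. \textbf{1648} 67--164. Springer, Berlin.

\bibitem{G24} Groeneboom, P. (2024). Nonparametric estimation of the incubation time distribution. \emph{Electron. J. Stat.} \textbf{18} 1917--1969. arXiv:2205.04399.

\bibitem{G25} Groeneboom, P. (2025). Nonparametric least squares estimators for interval censoring. arXiv:2511.01103.

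\bibitem{GJ14} Groeneboom, P. and Jongbloed, G. (2014). \emph{Nonparametric Estimation under Shape Constraints}. Cambridge Univ. Press.

\bibitem{GW92} Groeneboom, P. and Wellner, J. A. (1992). \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Birkh\"auser, Basel.

\bibitem{KP90} Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} \textbf{18} 191--219.

\bibitem{MY07} Mammen, E. and Yu, K. (2007). Additive isotone regression. In \emph{Asymptotics: Particles, Processes and Inverse Problems}. IMS Lecture Notes Monogr. Ser. \textbf{55} 179--195.

\bibitem{VW96} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\end{thebibliography}
\end{document}
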